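# Gradient Flow on Linear Self-Attention Can Need $\exp(d^{\Omega(1)})$ Time to Learn a Weighted Histogram

Claude

*Autonomous unpublished manuscript*

## Abstract

One linear self-attention head with merged query–key and value–output weights represents every weighted histogram task, and its training loss has only global minima and strict saddles. Earlier work solves gradient flow for a decoupled surrogate of this loss, and assumes that the true loss is eventually bounded by a rescaled copy of the surrogate. We show that no polynomial version of this comparison holds for all datasets. For every large alphabet size $d$ we construct a task with signed real weights and a noiseless dataset. The number of strings, their length and the condition number on the observed symbol pairs are polynomial in $d$. With high probability over an i.i.d. $\mathcal N(0,1/d)$ initialization, the surrogate converges in polynomial time, while the attention layer misses a training label by more than 40% until time $\exp(d^c)$, for an absolute constant $c>0$. The flow passes a sequence of saddles, and each one nearly squares the small coordinate that governs the escape from the next.

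## 1 Introduction

Counting is among the simplest things an attention layer can do. In the histogram task (Weiss et al., 2021), each position of a string must report how often its symbol occurs. In the weighted version, a position holding symbol $i$ reports $\sum_j M_{ij}c_j$, where $c_j$ is the number of occurrences of $j$.

The paper *Towards analyzing self-attention via linear neural networks*, cited here as [LNN], studies how one linear attention head learns such tasks. It replaces the attention loss $\ell_{\rm tf}$ by a surrogate $\ell_{\rm df}$ that splits over the columns of $M$, and proves exponential decay of the surrogate from almost every initialization. Its Assumption 3.1 transfers this to attention. For a randomly sampled dataset, it posits constants $C_*,\sigma,T$ such that the two flows, started at the same point, satisfy

$$\ell_{\rm tf}(t)\le C_*\,\ell_{\rm df}(\sigma t)\qquad\text{for all }t\ge T. \tag{1}$$

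The paper asks for a proof and suggests that stronger versions could reach further problems.

To bound training time one needs the size of these constants, and there are reasons to expect polynomial ones. Gradient flow fits this attention model when started with zero query–key weights and positive value weights (Ustaomeroglu & Qu, 2025). Wide, fully connected two-layer linear networks converge from Gaussian initialization at a rate given by the conditioning of the data and the initial variance (Zhang & Peyré, 2026).

We show that for worst-case data the constants are not polynomial. Our example uses the exact model and loss of [LNN], without regularization, and i.i.d. Gaussian initialization of variance $1/d$. The flow does reach zero loss, but it needs time at least $\exp(d^c)$. Hence one of $T$, $1/\sigma$ and $\log C_*$ is at least $\exp(d^{\Omega(1)})$. To our knowledge, no superpolynomial lower bound was known for this model.

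The task and dataset are constructed together, $M$ has signed real entries, and only some pairs of symbols occur in a common string. We make no claim about uniformly random strings.

The idea that one plateau can lengthen the next is due to Du et al. (2017), who realized it with a function assembled from splines. Here the loss is a quartic polynomial of prescribed form. The main obstacle is that Gaussian initialization gives each column a conserved imbalance, which keeps it away from the origin. A column can then stall only if its query–key vector is almost orthogonal to its gradient. We make the flow produce this orthogonality itself, to a precision that improves doubly exponentially.

## 2 Preliminaries

### 2.1 Notations

The construction has a size parameter $n$ and two large integer constants $A,B$. We take $n$ large in terms of $A,B$, and $o(1)$ refers to $n\to\infty$. Outside Theorem 1 and its proof, $c,C$ and the constants in $O(\cdot)$ do not depend on $A,B$. We write $\tilde O(x)$ for a quantity bounded in absolute value by $n^Cx$, and $x^\pm=\max(\pm x,0)$. Derivatives of norms and maxima are taken almost everywhere.

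### 2.2 Transformers

Let $X\in\mathbb R^{N\times d}$ be the one-hot encoding of a string and $\boldsymbol c$ its vector of counts. The model of [LNN] has parameters $Q\in\mathbb R^{d\times d}$ and $\boldsymbol v\in\mathbb R^d$, and outputs $XQX^TX\boldsymbol v$. The labels are $XM\boldsymbol c$. Put $W=Q\,\mathrm{Diag}(\boldsymbol v)$ and $E=W-M$. Since $X^TX=\mathrm{Diag}(\boldsymbol c)$, the squared loss on a multiset $\mathcal D$ of strings, and its surrogate, are

$$\ell_{\rm tf}=\frac1{2|\mathcal D|}\sum_{\boldsymbol c\in\mathcal D}\sum_i c_i\Big(\sum_jE_{ij}c_j\Big)^2,\qquad \ell_{\rm df}=\frac12\|E\|_F^2 .$$

Let $Q_j$ be the $j$-th column of $Q$. Gradient flow on any function of $W$ conserves $\|Q_j\|^2-v_j^2$ ([LNN], Lemma A.1).

## 3 From histograms to a network of latches

### 3.1 The task

Set

$$\epsilon=n^{-4},\quad \theta=n^{-2A},\quad \nu=\theta^{3/2},\quad K=\theta^{-B},\quad \Lambda=K^{40},\quad \gamma_k=(1+\epsilon)^{-k},\quad\lambda=\theta^2/n^2 .$$

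There are three kinds of symbols.

1. **Hubs.** Each level $l=1,\dots,n$ has two hubs, $S_l$ and $L_l$.
2. **Latches.** A hub $b$ of level $l$ is the *host* of $l$ latches, one of each level $k=0,\dots,l-1$. The latch of level $l-1$ is *short*, and the others are *long*. A latch of level $k\ge1$ also has a *timer* $a$, which is $S_k$ if the latch is short and $L_k$ if it is long.
3. **Fillers.** Each latch has $K$ private fillers $z$.

A long latch has weight $\omega=n^{-6}$, and a short one has $\omega=n^{-6}/10$. We write $h=\omega/\theta^2$.

The task matrix has $M_{bb}=2/\nu$ for each hub $b$, and $M_{bP}=-\gamma_k$ when $P$ is a level-$k$ latch with host $b$. All other entries are zero.

### 3.2 The dataset

A constant string on the symbol $i$ contributes a positive multiple of $E_{ii}^2$ to the loss. A string containing only $i$ and $j$, in proportion $\alpha:\beta$, contributes a positive multiple of

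$$[i,j;\alpha,\beta]=(\alpha E_{ii}+\beta E_{ij})^2+\tfrac\beta\alpha(\alpha E_{ji}+\beta E_{jj})^2 .$$

We choose $\mathcal D$ so that $\ell_{\rm tf}=\kappa\mathcal L$ for some $\kappa>0$, where

$$2\mathcal L=\sum_{b}\epsilon\nu^2E_{bb}^2+\sum_P\Big(\omega[a,P;\nu,1/\theta]+[b,P;\nu,1]+\theta^{-5}E_{PP}^2+\sum_z\big(h[z,P;\Lambda,1]+\Lambda^4E_{zz}^2\big)\Big).$$

In the second sum, $a$, $b$ and $z$ are the timer, host and fillers of $P$. Terms involving $a$ are omitted at level 0.

There are boundedly many types of terms, and their coefficients and proportions are fixed rational functions of $n$. Clearing denominators gives a common string length and multiplicities that are polynomial in $n$. Both $\kappa$ and $1/\kappa$ are polynomially bounded.

### 3.3 Reduction to the latch system

We study gradient flow on $\mathcal L$ from i.i.d. $\mathcal N(0,1/K)$ entries, and rescale in Section 4. Entries of $Q$ that do not appear in $\mathcal L$ stay constant and are ignored. Call an initialization *typical* if:

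- $|v_j|,|Q_{ij}|\le nK^{-1/2}$ whenever $i,j$ are hubs or latches;
- all of $|Q_{aP}|$, $|Q_{bP}|$ and $|v_b+Q_{bb}|$ are at least $n^{-3}K^{-1/2}$;
- for each latch, $\sum_zQ_{zP}^2$ and $\sum_zv_z^2$ are within $\theta$ of 1;
- for each filler, $|Q_{zz}^2+Q_{Pz}^2-v_z^2|\ge K^{-3}$.

There are $n(n+1)$ latches. Standard tail and density bounds, with a union bound, show that the initialization is typical with probability $1-O(1/n)$.

For a hub put $s_b=2-\nu W_{bb}$. For a latch $P$ of level $k$ put

$$v=v_P,\qquad p=-Q_{bP},\qquad q=Q_{aP},\qquad \zeta=\Big(\sum_zQ_{zP}^2\Big)^{1/2}.$$

At level 0 we set $q=\zeta$ and $s_a=0$. Changing the sign of $(Q_j,v_j)$ is a symmetry, so we may assume $p(0)>0$ at level 0 and $q(0)>0$ at the other levels. Define

$$w=vp,\quad x=\gamma_k-s_b,\quad F=x-w,\quad y=vq/\theta,\quad r=y-s_a,\quad e=(F^2+\omega r^2)^{1/2}.$$

The rows of $E$ indexed by hubs contribute $\epsilon s_b^2/2$ per hub and $e^2/2$ per latch. The one exception is that at level 0 the term $\omega r^2/2$ comes, approximately, from the filler rows. With $\nu_b=\nu^2(v_b^2+Q_{bb}^2)$, these terms generate the system

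$$\dot p=vF,\qquad \dot q=-\frac\omega\theta vr,\qquad \dot v=pF-\frac\omega\theta qr,\qquad \dot s_b=\nu_b\Big(-\epsilon s_b+\sum_{\text{hosted by }b}F+\sum_{\text{timed by }b}\omega r\Big). \tag{2}$$

The true flow satisfies the first equation exactly. Let $\rho(t)$ be the maximum of the absolute errors in the other equations, of all $Q_{PP}^2$, and of all $\zeta^2$ at levels $k\ge1$.

Let $J_P$ be the part of $\mathcal L$ coming from the rows of $P$ and its fillers, and put

$$U_P=\zeta^2+Q_{PP}^2+Q_{Pa}^2+Q_{Pb}^2+\sum_z\min\{v_z^2,\;Q_{zz}^2+Q_{Pz}^2\}.$$

**Lemma 3.1.** *From a typical initialization, the following hold while all $s_b\in[-1,3]$ and the latch variables are $O(1)$.*

(a) *$U_P\le3$, $\dot U_P=-4J_P$, and $\rho\le K^C\max_P U_P^{1/2}$.*

(b) *$\nu_b=2\nu(2-s_b)+O(n\nu^2)$, and $p^2+q^2-v^2=1+O(\theta+\rho)$.*

(c) *If all $s_b\le3/2$, then $\dot U_P\le-c\min(v^2,1)\,U_P$.*

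*Proof.* Let $G=\nabla_W\mathcal L$, so that $\frac d{dt}Q_{ij}^2=-2W_{ij}G_{ij}$. The two arguments of each minimum have the same derivative. Since $M$ vanishes on the rows in question, $J_P$ is a quadratic form in $W$, and Euler's identity gives $\dot U_P=-4J_P$. Every entry of $W$ in $J_P$ is $O(\sqrt{U_P/\nu})$, which bounds $\rho$. This proves (a).

The conservation law gives the second part of (b). It also gives $|v_b^2-Q_{bb}^2|=O(n)$, which implies the first part.

The inequality $(\alpha+\beta)^2\ge\alpha^2/2-\beta^2$ gives

$$J_P\ge c\Big(W_{PP}^2+\nu W_{Pa}^2+\nu W_{Pb}^2+\sum_z\big(W_{zP}^2+\Lambda W_{zz}^2+\Lambda W_{Pz}^2\big)\Big).$$

If $s_b\le3/2$ then $\nu v_b^2\ge c$. By conservation, $W_{zz}^2+W_{Pz}^2$ is at least $K^{-3}$ times the corresponding minimum in $U_P$. This proves (c). ∎

## 4 Lower bound on the training time

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for all large $d$. There are a matrix $M\in\mathbb R^{d\times d}$, whose nonzero entries have magnitude in $[d^{-C},d^C]$, and a multiset of at most $d^C$ strings of a common length at most $d^C$. The nonzero eigenvalues of $\ell_{\rm tf}$, as a quadratic form in $E$, lie in $[d^{-C},d^C]$.*

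*Draw all entries of $Q$ and $\boldsymbol v$ independently from $\mathcal N(0,1/d)$, and run gradient flow on $\ell_{\rm tf}$ and on $\ell_{\rm df}$ from that point. With probability at least $1-d^{-c}$:*

1. *For all $t\le\exp(d^c)$ we have $\ell_{\rm tf}(t)\ge d^{-C}$. On one fixed training string with positive labels, every output stays below $0.6$ times its label during this time.*
2. *$\ell_{\rm tf}(t)\to0$ as $t\to\infty$.*
3. *$\ell_{\rm df}(t)\le d^C\exp(-t/d^C)$ for all $t$.*
4. *Any positive constants satisfying (1) have $\max\{T,1/\sigma,\log C_*\}\ge\exp(d^c/3)$.*

*Proof.* Take the largest $n$ for which the construction uses at most $d$ symbols, and leave the other symbols unused. Then $n\ge d^{\Omega(1)}$. The loss controls $E_{ii}$ for every used symbol. Through the brackets it therefore controls every entry that appears in it, with polynomial constants. This gives the eigenvalue bound.

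Multiply $Q,\boldsymbol v$ by $\sqrt{K/d}$ and $M$ by $K/d$. This map and the factor $\kappa$ change time and loss by polynomial factors only.

By Theorem 2 below, a hub $b$ of level $n$ has $s_b\ge0.95$ until time $1.79^{\,n-2}$. During that time $\mathcal L\ge\epsilon/3$ and $W_{bb}\le0.525\,M_{bb}$. On the constant string $b\cdots b$, the outputs are $NW_{bb}$ and the labels are $NM_{bb}$. This proves part 1. Part 2 is also contained in Theorem 2.

For part 3 we make the analysis of [LNN] quantitative. Fix a column $j$, and put $v=v_j$, $g=\|M_j\|$ and $\beta=\|Q_j\|^2-v^2$. With overwhelming probability $\beta\in[1/2,2]$. If $g=0$, the loss of this column decays at rate at least $2\beta$. Otherwise $\pi=Q_j^TM_j/g$ satisfies

$$\dot\pi=gv-v^2\pi,\qquad \dot v=g\pi-(v^2+\beta)v .$$

Multiplication by $\exp(\int_0^tv^2)$ makes this system linear. Let $\alpha>0$ solve $\alpha(\alpha+\beta)=g^2$. Then

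$$v^2=\frac{\tilde v^2}{1+2\int_0^t\tilde v^2},\qquad \tilde v=c_+e^{\alpha t}+c_-e^{-(\alpha+\beta)t},\qquad c_+=\frac{g\pi(0)+\alpha v(0)}{2\alpha+\beta},\quad c_-=v(0)-c_+ .$$

Given $v(0)$ and $\|Q_j(0)\|$, the variable $\pi(0)$ has density $O(\sqrt d)$. So with probability $1-O(1/d)$, all nonzero columns have $|c_+|\ge d^{-O(1)}$. It follows that $v^2\ge\alpha/2\ge d^{-O(1)}$ after polynomial time. The column loss decays at rate at least $2v^2$, which proves part 3.

For part 4, suppose $T\le\exp(d^c)$ and evaluate (1) at $t=\exp(d^c)$. Parts 1 and 3 give $\log C_*\ge\sigma t/d^C-2C\log d$, and the claim follows. ∎

**Remark 1.**

1. **The landscape is benign.** At a critical point with positive loss, some column $G_j$ of $\nabla_W\ell_{\rm tf}$ is nonzero, so $v_j=0$ and $Q_j^TG_j=0$. In the direction $(\delta Q_j,\delta v_j)=(-G_j,\eta)$, the second-order change of the loss is $-\eta\|G_j\|^2+O(\eta^2)$. Every such point is therefore a strict saddle.
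2. **A different initialization removes the delay.** If $v_j^2\ge\|Q_j\|^2+1$ for all $j$ initially, then $v_j^2\ge1$ forever. Hence $\|\nabla_Q\ell_{\rm tf}\|_F\ge\|\nabla_W\ell_{\rm tf}\|_F$, and on the same dataset $\ell_{\rm tf}(t)\le\ell_{\rm tf}(0)e^{-t/\mathrm{poly}(d)}$. This is the standard imbalance argument (Min et al., 2021).

## 5 Analysis of the latch system

**Theorem 2.** *Let $A,B$ be sufficiently large, and let $n$ be large. Run gradient flow on $\mathcal L$ from a typical initialization. There are times $T_0<\dots<T_{n-1}$ and numbers $\xi_k$, with $\xi_0=2nK^{-1/2}$, such that every level-$k$ latch has $0<p(T_k)\le\xi_k$ and*

$$\xi_k^{1.81}\le\xi_{k+1}\le\xi_k^{1.79},\qquad T_{k+1}-T_k\ge\frac{\log(1/\xi_k)}{2\lambda}.$$

*The hubs of level $n$ have $s_b\ge0.95$ on $[0,T_{n-1}]$. Finally, $\mathcal L(t)\to0$.*

*Proof sketch.* Each hub is pulled towards $s_b=0$. A level-$k$ latch with $v\approx p\approx0$ holds its host at $s_b=\gamma_{k+1}$. Its coordinate $p$ grows from about $\xi_k$, at rate $\lambda$ if the latch is long and $10\lambda$ if it is short. The latch gives way when $p$ is of order one.

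Meanwhile the host is displaced by about $vp\approx\theta^2p^2$. The next latch on this host has $v\approx\theta$, because its timer is still held. Its own coordinate $p$ therefore follows this squared signal.

The short latches give way after a tenth of the stage, when the long ones have $p\approx\xi_k^{0.9}$. Their hosts, which are the timers of level $k+1$, then fall to zero. This sends $v$ to zero in all level-$(k+1)$ latches and freezes their $p$ at about $\xi_k^{1.8}$. These latches take the load when the long ones give way.

Two facts let this repeat. Latches with a common timer synchronize, so differences between them do not accumulate. Also, a latch that has given way does not pass disturbances from its host back to its timer, so the frozen values survive. The full proof is in the appendix.

## 6 Additional related work

Randomly initialized gradient descent avoids strict saddles (Lee et al., 2016), but Du et al. (2017) showed that passing them can take exponential time. Their objective was designed for that purpose. In Theorem 1 only the data and the task are chosen.

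The lower bounds of Shamir (2019) and Hu et al. (2020) for linear networks are exponential in the depth, whereas our depth is two. Furman et al. (2026) show that benign landscapes can coexist with hardness in tree tensor networks, using parity targets and degenerate saddles. Our task is solved by linear least squares, and all its saddles are strict.

Li et al. (2023) showed that a related grouped parametrization does not generate a mirror flow, so the usual convergence arguments for diagonal networks do not apply to it.

## 7 Conclusion

The decoupled surrogate can underestimate the training time of linear self-attention by a factor $\exp(d^{\Omega(1)})$, even for noiseless data and Gaussian initialization. A polynomial form of the assumption in [LNN] must therefore use more about the data or task than polynomial size and conditioning on the observed pairs, or must change the initialization.

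Our exponent $c$ is small, and the construction relies on an exact relation between $M$ and the string frequencies. We do not know whether a similar delay can occur for 0/1 tasks, or when all pairs of symbols occur together.

## A Appendix

Put $\delta=\theta^{1/10}$, $\delta'=n^6\delta$ and $t_*=2\theta^{-1/2}$. We argue by continuity, up to the first time that one of these provisional bounds fails:

- $s_b\in[-1,3]$ and $|v|,|p|,|q|,|y|\le10$;
- $\rho\le\theta^{10}$ after time $t_*/2$;
- a hub that has fallen to $2\delta^3$ stays in $[-2\delta^3,2\delta^3]$.

The estimates below show that none of them can be the first to fail. Under these bounds, $|\dot s_b|=O(n\nu)$ after time $t_*/2$.

We often use the following comparison. If $\dot V\le-\alpha V+g$ with $g\ge0$ nondecreasing, then $V(t)\le V(t')e^{-\alpha(t-t')}+g(t)/\alpha$. The relevant rates are ordered as

$$\lambda\ll\theta^2\ll\epsilon\nu\ll\nu\ll\epsilon^2\ll h.$$

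A latch is **settled** if $|x|\ge\epsilon/2$ and $e\le n^{10}\nu$. It then has $|v|\ge c\epsilon$. A latch is **released** at the first time that $x\ge0.9\epsilon$ and $F\le x/2$.

### A.1 Additional lemmas

Lemma A.4 shows that at time $t_*$ every hub has $s_b=2+o(1)$, and every latch has $|r|\le\delta^3$ and $|w|\le\delta/2$. The next three lemmas apply from then on.

**Lemma A.1 (latches).** *Every latch satisfies:*

(a) *$|r|\le5\delta^3$.*

(b) *$-x^--2\delta\le F\le x^++2\delta$.*

(c) *While $|x|\ge\epsilon/2$, a settled latch stays settled. A latch that reaches $|F|\le|x|/2$ keeps $|w|\ge\epsilon/5$ and settles within time $\tilde O(1)$.*

*Proof.* By (2), $\dot y=-h(v^2+q^2)r+qpF/\theta+O(\rho/\theta)$. We have $|qpF|/\theta\le hq^2|r|/2+C/(\omega|r|)$ and $v^2+q^2\ge2\theta|y|$. Therefore

$$|y|,|r|\ge\delta^3\quad\Longrightarrow\quad \mathrm{sgn}(r)\,\dot y\le-\omega\delta^6/\theta+C/(\omega\delta^3)\le-2 . \tag{3}$$

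So $|r|\le\delta^3$ while $s_a\ge2\delta^3$, and $|y|\le3\delta^3$ afterwards. This proves (a).

Let $\psi=|v|\sqrt{1+v^2}$. By Lemma 3.1(b), $|w|=\psi+O(\theta)$. By (a), $\frac12\frac d{dt}v^2=w(x-w)+O(\delta^3)$. If $\mathrm{sgn}(w)\psi$ reaches an endpoint of $[-x^--\delta,\;x^++\delta]$, then $\dot\psi\le-c\delta^2$, which dominates $|\dot x|$. So it stays in this interval, which proves (b). Parts (a) and (b) also recover the provisional bounds on the latch variables.

Differentiating $e^2$, and using that the right sides for $\dot p,\dot q$ in (2) have squares summing to at least $v^2e^2$, gives

$$\dot e\le-v^2e+|\dot s_a|+|\dot s_b|+O(\rho/\theta). \tag{4}$$

If $|F|\le|x|/2$, then $e\le0.6|x|$ by (a). As long as $e\le0.6|x|$, we have $|w|\ge\epsilon/5$, and (4) gives $\dot e\le-c\epsilon^2e+O(n\nu)$. This proves (c). ∎

**Lemma A.2 (hubs).** *Consider a hub with $s_b\le3/2$ and the latches that it hosts. In (a) and (b), suppose one of them has level $k$.*

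(a) *If those of level below $k$ are settled with $x>0$, they remain so. After time $\tilde O(1/\nu)$, $s_b\le\gamma_{k+1}+\delta'$ forever.*

(b) *Suppose $s_b\ge\gamma_{k+1}-\delta'$ and those of level at least $k+2$ are settled. Both properties persist while the level-$k$ latch has $w\le\delta$.*

(c) *If all are settled with $x>0$, they remain so. After time $\tilde O(1/\nu)$, $|s_b|\le2\delta^3$ forever.*

(d) *While one of them is unreleased, $s_b\ge0.95$.*

*Proof.* We use Lemma A.1 throughout. The latches timed by $b$ contribute $O(n\omega\delta^3)=o(\epsilon\delta^3)$ to $\dot s_b/\nu_b$.

(a) For $s_b\ge\gamma_{k+1}$ we have $\sum F\le(\gamma_k-s_b)^++O(n\delta)\le\epsilon\gamma_{k+1}+O(n\delta)$. Hence $\dot s_b/\nu_b\le-\epsilon(s_b-\gamma_{k+1})+O(n\delta)$.

(b) At $s_b=\gamma_{k+1}-\delta'$, the level-$k$ latch has $F\ge\epsilon\gamma_{k+1}+\delta'-\delta$, and the others have $F\ge-2\delta$. So $\dot s_b>0$. The latches of level at least $k+2$ keep $x\le-0.9\epsilon$.

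(c) Here $\dot s_b/\nu_b=-\epsilon s_b+o(\epsilon\delta^3)$.

(d) At $s_b=0.95$, an unreleased latch has $F\ge0.02$ and the others have $F\ge-2\delta$. So $\dot s_b>0$. ∎

The next lemma shows that disturbances do not travel backwards. It makes no assumption on the motion of hubs outside $\mathcal B$.

**Lemma A.3 (isolation).** *Let $\mathcal B$ be a set of hubs with $s_b\le3/2$. Suppose that on some time interval:*

- *every latch hosted in $\mathcal B$ is settled, and its timer, if any, is in $\mathcal B$;*
- *the latches timed by $\mathcal B$ split into a set $\mathcal R$ of settled latches and a set $\mathcal G$ of latches with $|q|\ge1/2$.*

*Define*

$$V_{\mathcal B}=\frac1\nu\Big(\sum_{b\in\mathcal B}s_b^2+\sum_{\text{hosted in }\mathcal B}e^2\Big)+\sum_{\mathcal R}q^2+\sum_{\mathcal G}v^2 .$$

*Then $V_{\mathcal B}\le\theta^{-2}$ and, with $\mu=c\epsilon\nu$,*

$$\dot V_{\mathcal B}\le-\mu V_{\mathcal B}+C\sum_{\mathcal G}\theta^2p^2F^2/\omega+\theta^{-4}\rho^2 .$$

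*Moreover, $|\dot s_b|\le V_{\mathcal B}^{1/2}+\rho$ for $b\in\mathcal B$.*

*Proof.* We first omit the errors in (2). Then

$$\tfrac d{dt}q^2=-2\omega y(y-s_a),\qquad \tfrac d{dt}v^2=-2\omega y(y-s_a)+2vpF.$$

On $\mathcal G$ we have $|v|\le2\theta|y|$, so $2|vpF|\le\omega y^2/4+C\theta^2p^2F^2/\omega$.

By Lemma 3.1(b), $\nu_b/\nu\in[1,7]$. So the derivative of $s_b^2/\nu$ is at most $-2\epsilon s_b^2$, plus terms $O(\omega|s_by|)$ and $O(|s_b|e)$. By (4), the derivative of $e^2/\nu$ is at most

$$-c\epsilon^2e^2/\nu+\tilde O(\nu)\Big(\sum s_b^2+\sum y^2+\sum e^2\Big),$$

where $y$ ranges over $\mathcal R\cup\mathcal G$. Since $n\omega=o(\epsilon)$, Young's inequality absorbs all cross terms and leaves

$$-c\Big(\epsilon\sum s_b^2+\sum\omega y^2+\frac{\epsilon^2}\nu\sum e^2\Big)+C\sum_{\mathcal G}\theta^2p^2F^2/\omega .$$

The errors add at most $\theta^{-4}\rho^2$ in the same way. Finally, $\omega y^2\ge q^2$ on $\mathcal R$ and $\omega y^2\ge v^2$ on $\mathcal G$. The bound on $\dot s_b$ follows from (2) and $|y|\le CV_{\mathcal B}^{1/2}/\theta$. ∎

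**Lemma A.4 (start-up).** *The conditions stated above hold at time $t_*$, and $\rho\le K^{-0.99}$ on $[t_*/2,K]$. At time $T_0=\theta^{-1.6}$:*

- *every hub is within $\delta'$ of $\gamma_1$;*
- *latches of level at least 1 have $v,q>0$, and those of level at least 2 are settled;*
- *latches of level 0 have $p=(1+o(1))p(0)$ and $v=(1+o(1))\epsilon p/h$.*

*Proof.* **Fillers.** Lemma 3.1(a) gives $\int J_P\,dt\le1$. Hence $\sum_PJ_P(t_0)\le K^{11}$ for some $t_0\le K^{-10}$. The gradient of $J_P$ with respect to the hub and latch columns is $O(\theta^{-5}\sqrt{J_P})$. By Cauchy–Schwarz, these columns move by at most $K^{-4}$ before $t_0$. Afterwards $\mathcal L\le2K^{11}$, so

$$\Lambda|W_{zz}|\le K^{-34},\qquad |W_{Pz}+W_{PP}/\Lambda|\le K^{-14}.$$

The terms of $J_P$ without fillers form a nonnegative quadratic form. Thus $Q_{PP}^2+Q_{Pa}^2+Q_{Pb}^2$ has derivative at most $K^{-12}$, and it stays $O(n^2/K)$ until time $K$. So on $[t_0,K]$, system (2) holds with errors at most $\theta^{-7}/K$, once $-h\zeta^2v$ is added to $\dot v$ at levels $k\ge1$. Also $\dot\zeta=-hv^2\zeta+O(K^{-30})$.

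**Hubs.** Let $-g_b$ denote the bracket in the last equation of (2). Then

$$\tfrac d{dt}(v_b\pm Q_{bb})=\pm\nu g_b(v_b\pm Q_{bb})+O(K^{-0.99}),\qquad g_b=O(n). \tag{5}$$

Hence $s_b=2+O(K^{-0.9})$ until time $\theta^{-1.1}$.

**Latches of level at least 1.** With $Y=v/\theta$,

$$\dot Y=h\big(2q-(q^2+\zeta^2)Y+\theta pF/\omega+O(K^{-0.9})\big),\qquad \dot q=\omega Y(s_a-Yq),\qquad\dot p=\theta YF .$$

While $p,v=o(1)$, conservation gives $q^2+\zeta^2=1+o(1)$. So $Y$ relaxes to $(2+o(1))q$ by time $\theta$. During this time $p$ and $q$ change by a relative amount $\tilde O(\theta)$.

Up to time $t_*$, the equation for $p$ gives $|p|\le2|p(0)|+O(\theta^{1/2})\max q$. This keeps $p=o(1)$ and $\theta pF/\omega=o(q)$. Hence $Y=(2+o(1))q$ persists, and

$$\dot q=4\omega q\,(1-q^2+o(1)).$$

Thus $q=1+o(1)$ after time $\tilde O(1)$, and $\zeta$ then decays at rate at least $\omega$. By time $t_*/2$ we have $\zeta\le K^{-2}$ and $r=o(1)$. This gives the bound on $\rho$, and (3) gives $|r|\le\delta^3$ at $t_*$.

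From then on $v=\theta y/q\ge c\theta$, and $x=-1+o(1)$. So $\dot p\le-c\theta$ until $|F|\le|x|/2$. Since $p$ is bounded, this happens within time $O(1/\theta)$. By Lemma A.1(c), the latch is settled before time $\theta^{-1.1}$.

**Latches of level 0.** Here $\dot v=pF-hq^2v+O(K^{-0.99})$ with $q=1+o(1)$. Hence $\int_0^{T_0}|v|\,dt=\tilde O(\theta^{0.4}K^{-1/2})$. So $p$ changes by a factor $1+o(1)$, and $w$ and $r$ remain $O(K^{-1/4})$.

**Descent of the hubs.** After time $\theta^{-1.1}$, we have $g_b\ge0.4$ while $s_b\ge3/2$. By (5), $|v_b+Q_{bb}|$ grows at rate at least $c\nu$, while $v_b-Q_{bb}$ stays $o(1)$. Thus $s_b$ reaches $3/2$ within time $\tilde O(1/\nu)$. Lemma A.2(a,b) with $k=0$ gives the position of the hubs well before $T_0$. The level-0 latches then have $F=(1+o(1))\epsilon$, which gives the formula for $v$. ∎

### A.2 Proof of Theorem 2

Let $\Delta=C_1\log n/\lambda$, where $C_1$ is a large absolute constant. Let $\mathcal A_k$ consist of $S_{k-1}$ and all hubs of level at most $k-2$, with $\mathcal A_1=\emptyset$. It contains the timers of all latches hosted by its own members or by hubs of level $k$. It does not contain $L_{k-1}$.

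Stage 0 starts at $T_0$ with size $\xi_0$. For $k\ge1$, we say that **stage $k$ starts at time $T$ with size $\xi\le\xi_0$** if the following hold.

- **(S1)** All latches of level below $k$ are released and settled. For the long ones of level $k-1$, this is required only by time $T+\Delta/2$. Latches of level at least $k+2$ are settled. Hubs of level above $k$ are within $\delta'$ of $\gamma_k$.
- **(S2)** Every level-$k$ latch has $q>0$ and $\theta^{1/100}\xi\le p\le\xi$. Its timer $a$ has $V_{\mathcal A_k\cup\{a\}}(T)\le\theta^{4.4}\xi^2$, where $\mathcal G$ is the set of latches timed by $a$.
- **(S3)** From time $T$ on, $\rho\le\xi^{1.01}$, and $|\dot s_b|\le\xi^{1.01}$ for $b\in\mathcal A_k$.

Since $\xi\le\theta^{B/3}$, any fixed positive power of $\xi$ absorbs the fixed powers of $1/\theta$ that occur below.

A **group** $\mathcal G$ consists of all short latches, or all long latches, of level $k$. Its rate $\lambda_{\mathcal G}=\theta^2\epsilon^2/\omega$ is $10\lambda$ or $\lambda$, respectively. Let $\Pi(t)$ be the maximum of $|p|$ over $\mathcal G$ and over $[T,t]$. Let $T'$ be the first time that $\Pi=1/n$.

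**Lemma A.5 (growth and release).** *Suppose stage $k$ starts at time $T$ with size $\xi$, and let $\mathcal G$ be a nonempty group.*

(a) *On $[T,T']$, all latches of $\mathcal G$ have $|w|\le\delta$. On $[T+2\Delta,T']$,*

$$\dot\Pi=(1+o(1))\lambda_{\mathcal G}\Pi,\qquad n^{-9}\theta^2\Pi^2\le w\le n^3\theta^2\Pi^2,$$

*and $\Pi(t)e^{-\lambda_{\mathcal G}(t-T)}$ lies between $\xi^{1.0001}$ and $\xi^{0.9999}$.*

(b) *All latches of $\mathcal G$ are released and settled by time $T'+\Delta/2$, and they stay settled.*

*Proof.* Put $u=hv/\epsilon$, $\chi=\omega s_a/(\theta\epsilon)$ and $f=F/\epsilon$. Then (2) becomes

$$\dot p=\lambda_{\mathcal G}fu,\qquad \dot u=h\big(fp+q\chi-q^2u+O(\rho/\epsilon)\big). \tag{6}$$

**Upper bounds.** On $[T,T']$, assume provisionally that $|u|\le2\Pi$. Then $q=1+o(1)$ and $|w|\le\delta$. By Lemma A.2(a,b), $-\tilde O(\delta)\le f\le1+o(1)$, and $f=1+o(1)$ after $T+\Delta$.

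If $k=0$, then $\chi=0$ and $f=1+o(1)$ from the start. Each latch has $u=(1+o(1))p$. Ratios between the coordinates $p$ change by a factor $n^{o(1)}$ during the time $O(\log K/\lambda)$. So $p\ge n^{-5}\Pi$, and (a) follows from $w=\theta^2\epsilon up/\omega$.

Now let $k\ge1$. Lemma A.3 for $\mathcal A_k\cup\{a\}$ gives $V\le Cn\theta^2\epsilon^2\Pi^2/(\omega\mu)$. Since $s_a^2\le\nu V$,

$$\chi^2\le Cn(\omega/\epsilon)\Pi^2=o(\Pi^2).$$

By (6) and (S2), $|u|\le(1+o(1))\Pi$. This recovers the provisional bound and gives $\dot\Pi\le(1+o(1))\lambda_{\mathcal G}\Pi$.

Let $\bar e$ be the sum of $e$ over the latches hosted by $a$. We have $|\dot s_a|\le\tilde O(\nu)(\theta\Pi+\bar e)+\rho$. So (4), (S2) and (S3) give $\bar e=\tilde O(\nu\theta\Pi)$. Consequently

$$\dot\chi=\nu_a\Big(-(\epsilon+|\mathcal G|\omega)\chi+\omega\sum_{\mathcal G}qu+\tilde O(\nu\Pi)\Big). \tag{7}$$

**Signs.** Put $\eta=\sqrt\delta$. While all $p\ge0$, the region $\{\chi\ge-\eta\Pi,\ \text{all }u\ge-2\eta\Pi\}$ is invariant. Indeed, (6) and (7) point inwards on its faces, because $|\mathcal G|\omega=o(\epsilon)$. The trajectory starts in this region by (S2).

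Hence $\dot p\ge-3\eta\lambda_{\mathcal G}\Pi$. On $[T,T+2\Delta]$ we have $\Pi=\tilde O(\xi)$. So each $p$ loses only a fraction $o(1)$ of its value, and stays above $\sqrt\eta\,\Pi$.

**Synchronization.** After time $T+\Delta+1$, (6) gives $u\ge(1-o(1))p$ as long as $p\ge\sqrt\eta\,\Pi$. Every $p$ then grows at rate at least $(1-o(1))\lambda_{\mathcal G}$. Within time $o(1/\lambda)$ the largest one equals $\Pi$, and $\sum qu\ge\Pi/2$.

By (7), $\chi\ge c\Pi/n^2$ after a further time $\tilde O(1/\nu)$. By (6), every latch then has $u\ge c\Pi/n^2$. Therefore

$$\tfrac d{dt}(p/\Pi)\ge\lambda_{\mathcal G}\,(c/n^2-2p/\Pi).$$

So $p\ge n^{-3}\Pi$ on $[T+2\Delta,T']$. This proves (a).

**Release.** At time $T'$ all latches of $\mathcal G$ have $p\ge n^{-6}$, $u\ge p/2$ and $q>0$, and also $s_a\ge0$. By Lemma A.2(a), they keep $x\ge0.9\epsilon$ forever. So $f\ge0.45$ until release.

For $k\ge1$ we must bound $q\chi$ from below. Put

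$$V_\pm=(s_a^\pm)^2/\nu+\sum_{\mathcal G}(q^\pm)^2 .$$

While all $v>0$, we have $\frac d{dt}(q^\pm)^2\le2\omega y^\pm(s_a^\pm-y^\pm)$. The latches hosted by $a$ are settled, so

$$\dot V_\pm\le\sum_{\mathcal G}\omega\big(16y^\pm s_a^\pm-2(y^\pm)^2\big)-2\epsilon(s_a^\pm)^2+\tilde O(\nu)s_a^\pm\le\tilde O(\nu^2).$$

Since $V_-(T')=0$, on $[T',T'+\Delta]$ we have $V_-=\tilde O(\theta)$ and $V_+=\tilde O(1)$. Thus $qs_a\ge-2\sqrt{\nu V_+V_-}$, which means $q\chi\ge-\tilde O(\theta^{1/4})$. At level 0, $q\chi=0$.

An unreleased latch therefore has $\dot u\ge h(0.4p-Cu)$. This preserves $u\ge cp$ and gives $\dot p\ge c\lambda p$. A released latch keeps $v>0$ by Lemma A.1(c), so the assumption $v>0$ persists for the whole group. Since $p$ is bounded, every latch is released within time $O(\log n/\lambda)$. Lemma A.1(c) and the choice of $C_1$ finish the proof. ∎

**Lemma A.6 (squaring).** *Let $k\le n-2$, and suppose stages $0,\dots,k$ have started as described here. Let $T$ and $\xi$ be the starting time and size of stage $k$. Let $T_S$ and $T_L$ be the times $T'$ of its short and long groups. Then stage $k+1$ starts at $T_L$, with a size $\xi'\in[\xi^{1.81},\xi^{1.79}]$.*

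*Proof.* Put $\tau=\log(1/\xi)/\lambda$, and write $t_j=T+j\tau/100$. By Lemma A.5, $T_S-T$ and $T_L-T$ are within $0.01\%$ of $\tau/10$ and $\tau$. Also $\Delta\le\tau/1000$. Decay at rate $c\theta^2$ for time $\tau/200$ gains a factor $\xi^{c'n^2}$, which makes initial conditions negligible in each step below.

Let $\Pi$ refer to the long group, and put $\bar w=\theta^2\Pi^2$.

**Step 1: errors.** We claim that

$$\rho\le\xi^{1.95}\qquad\text{after time }t_1. \tag{8}$$

Let $k\ge1$. Latches of level below $k$ are settled on $[T+\Delta,t_1]$. Every other latch had $|v|\ge c\theta$ during the first twentieth of the previous stage, by Lemmas A.1(a) and A.2(d). Lemma 3.1 gives $U_P\le3\xi^{cn^2}$ from $t_1$ on, and hence (8).

For $k=0$, Lemma A.4 gives (8) up to time $K$. The bound for $k=1$ takes over before then.

Now apply Lemma A.3, with $\mathcal G=\emptyset$, to the hubs of level at most $k-1$. They have $|\dot s_b|\le\xi^{1.94}$ after $t_2$. After $t_6$ we have $\bar w\ge\xi^{1.9}$, so these speeds and $\rho$ are at most $\theta^{10}\bar w$.

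**Step 2: upper bounds.** Let $\mathcal H$ be the set of hubs of level at least $k+2$. Each hosts a long level-$k$ latch, whose $w$ we denote by $w_0$. Each also hosts a level-$(k+1)$ latch, and from now on $v,p,q,w,x$ refer to that latch.

All other latches hosted or timed by $\mathcal H$ are settled. They are hosted in $\mathcal H$, and their timers are in $\mathcal H$ or have level at most $k-1$. Let $\mathcal E^2$ be the sum of their $e^2$.

On $[t_6,T_L]$ we have $|x|\le\delta'$ and $\nu_b=(2+o(1))\nu$. The identity $\gamma_k=(1+\epsilon)\gamma_{k+1}$ cancels the constant term in (2), leaving

$$\dot x=\nu_b\big(w_0+w-(2+\epsilon)x+O(n\mathcal E+\rho/\nu)\big),\qquad \dot p=v(x-w). \tag{9}$$

Put $V=(\sum x^2+\mathcal E^2)/(2\nu)+\sum p^2$. The main terms in $\dot V$ are

$$2x(w-2x)+2w(x-w)=-2x^2-2(x-w)^2.$$

Treating $\mathcal E$ by (4), as in Lemma A.3, we get

$$\dot V\le-c\sum(x^2+w^2)-c\epsilon^2\mathcal E^2/\nu+\tilde O(\bar w^2).$$

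Until $T_S$, the timers of level $k+1$ have $s_a\ge0.95$. So $v\ge c\theta$, and $\dot V\le-c\theta^2V+\tilde O(\bar w^2)$. For the next $\Delta=\tilde O(\theta^{-2})$ units of time we use only $\dot V\le\tilde O(\bar w^2)$. With $T''=T_S+\Delta$, this gives

$$|p|=\tilde O(\bar w/\theta)\qquad\text{on }[t_7,T'']. \tag{10}$$

Whenever the bound (10) holds, $q=1+o(1)$, $|v|\le2\theta$ and $w=\tilde O(\bar w)$. Drop $\sum p^2$ from $V$ and treat $w$ as an input. What remains decays at rate $c\nu$, which gives $x,\mathcal E=\tilde O(\bar w)$. One more use of (4) improves this. From $t_8$ on, for as long as the bound (10) holds and $t\le T_L$,

$$x,w=\tilde O(\bar w),\qquad\mathcal E=\tilde O(\nu\bar w). \tag{11}$$

**Step 3: lower bound.** By (11) and Lemma A.5(a), the input $w_0+O(n\mathcal E+\rho/\nu)$ in (9) is at least $n^{-9}\bar w/2$. On $[t_8,T_S]$ we also have $\theta/2\le v\le2\theta$.

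The computation of Step 2, applied to negative parts, shows that $(x^-)^2/(2\nu)+(p^-)^2$ decays at rate $c\theta^2$ with no input. So $x^-,p^-\le\xi^{10}$ on $[t_9,T_S]$. The first equation of (9) then gives $x\ge n^{-11}\bar w$ after a further time $\tilde O(1/\nu)$. Since $\bar w$ grows at a rate $O(\lambda)=o(\theta^2)$, the second equation gives

$$p(T_S)\ge p_*:=n^{-12}\bar w(T_S)/\theta .$$

On $[T_S,T'']$, Lemma A.1(a) gives $v\ge-O(\theta\delta^3)$. While $p>0$ we therefore have $w\ge-\tilde O(\delta^3\bar w)$, and $x\ge n^{-11}\bar w$ persists. If $0<p\le p_*$, then $x-w>0$, so $\dot p\ge-\tilde O(\theta\delta^3\bar w)$. The total loss is $\tilde O(\delta^3)p_*$. Hence $p(T'')\ge p_*/2$.

Let $\xi'$ be twice the largest $p(T'')$. All $p(T'')$ are within a factor $n^C$ of $\theta\,\Pi(T_S)^2$, and $\xi^{0.901}\le\Pi(T_S)\le\xi^{0.899}$. So $\xi'$ lies in the stated range.

**Step 4: the value is held.** From $T''$ on, the short level-$k$ latches are settled. So Lemma A.3 applies to $\mathcal B=\mathcal A_{k+1}\cup\{a\}$, for each timer $a$ of level $k+1$. While $|p|\le\xi'$, the bounds (10) and (11) persist, and $F=\tilde O(\bar w)=\tilde O(\theta^2)$. Hence

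$$V_{\mathcal B}(t)\le\theta^{-2}e^{-\mu(t-T'')}+\tilde O(\theta^{4.5})\,\xi'^2 .$$

In particular,

$$|v|\le\min\{2\theta,\;\theta^{-1}e^{-\mu(t-T'')/2}\}+\tilde O(\theta^{2.25})\,\xi'.$$

The function $\bar w$ grows at a rate much smaller than $\mu$, and $\int_{T''}^{T_L}\bar w\,dt=\tilde O(1)$. Therefore

$$\int_{T''}^{T_L}|\dot p|\,dt\le\tilde O(\theta/\mu)\,\bar w(T'')+\tilde O(\theta^{2.25})\,\xi'=\tilde O(\theta^{1/2})\,\xi' .$$

So every $p$ changes by a factor $1+o(1)$, and (S2) holds at $T_L$.

Condition (S3) follows from (8) and Lemma A.3 for $\mathcal A_{k+1}$, because $\xi^{1.94}\le\xi'^{\,1.01}$. Condition (S1) follows from Lemmas A.2 and A.5. ∎

*Proof of Theorem 2.* Lemma A.4 starts stage 0, and Lemma A.6 starts stages $1,\dots,n-1$ with the stated sizes. Lemma A.5(a) gives their lengths. The level-$(n-1)$ latches are unreleased until after $T_{n-1}$, so Lemma A.2(d) gives the claim about the hubs of level $n$.

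The provisional bound on $\rho$ follows from Lemma A.4 and (8). A hub stays at or above $0.95$ until its last latch is released. That latch settles within time $\tilde O(1)$, after which Lemma A.2(c) applies. Together with Lemmas A.4 and A.2(a), this recovers the provisional bounds on the hubs.

Finally, Lemma A.5(b) at level $n-1$ shows that eventually all latches are settled forever. By Lemma 3.1, $U_P$, $J_P$ and $\rho$ tend to zero. Lemma A.3, applied to the set of all hubs, then gives $s_b\to0$ and $e\to0$. Hence $\mathcal L\to0$. ∎
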